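# A short proof of asymptotic normality for kernel regression with Weibull-type tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Wet, Goegebeur, Guillou and Osmann showed that two families of kernel estimators of the conditional Weibull-tail coefficient are asymptotically normal. We give one short, self-contained proof for both families. It rests on a two-sided bound for the log-excess which holds over the whole tail, and whose two sides integrate to explicit gamma integrals. We keep their second order and regularity assumptions and slightly relax their rate conditions. Their smoothness condition on the conditional moments is required somewhat beyond twice the largest power used in the estimator, where the original proof uses three times that power. An example shows that some such requirement is unavoidable. The limit theorem for their Weissman-type quantile estimator follows in a few more lines.

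**Keywords:** Extreme value statistics, Weibull-tail coefficient, random covariate, kernel estimator, asymptotic normality.

## 1 Introduction

A distribution is of Weibull-type if its quantile of order $1-e^{-y}$ is regularly varying in $y$ with a positive index $\theta$, the Weibull-tail coefficient. The Gaussian, gamma and Weibull laws are examples. For a single sample, estimators of $\theta$ are commonly analyzed by writing the data as transformed exponential variables; see Gardes and Girard (2006, 2008) and Diebolt *et al.* (2008). We borrow this representation.

For a response observed together with a random covariate, de Wet *et al.* (2016), henceforth DGGO, built two families of estimators from kernel-weighted powers of log-excesses. Their main results, Theorems 1 and 2, give the limiting normal distributions. Related work treats functional covariates (Gardes and Girard, 2016), linear quantile regression (He *et al.*, 2020) and censoring (Rutikanga and Diop, 2021). These papers use other estimators, and the original proof is the only one of the DGGO theorems known to us.

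Most of that proof is spent on the moments of a log-excess. The log-excess is expanded additively, as in Gardes and Girard (2008). Since the relative error is not uniformly small, the integral has to be cut at an auxiliary level. The near part is decomposed into four terms. The far part needs the characterization of the Gumbel domain of attraction, a Potter-type bound, a supplementary lemma on the auxiliary function, and a second four-term decomposition. The argument then passes through a multivariate central limit theorem and a separate one for the estimated survival function.

Our observation is that the error should be bounded multiplicatively. If the threshold is exceeded with probability $e^{-L}$, and $u$ is the excess on the exponential scale, then the log-excess lies between
$$(1+\eta)\frac{\theta u}{L}\,e^{-Cu/L}\qquad\text{and}\qquad(1+\eta)\frac{\theta u}{L}\,e^{Cu/L}$$
for *every* $u>0$. Here $C$ is a constant and $\eta$ is the second order term. Against the density $e^{-u}$, the factors $e^{\pm Cu/L}$ only change the rate of the exponential law, so each moment is squeezed between two gamma integrals. No truncation and no domain of attraction theory are needed. The rest of the proof uses Chebyshev's inequality, one scalar Lyapounov argument and the $\delta$-method. For the estimated survival function, consistency is enough.

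Section 2 states the limit theorem and compares its hypotheses with those of DGGO. Section 3 treats extreme quantiles, and Section 4 concludes. All proofs are in the appendix, and none uses a result of DGGO.

## 2 Estimators and asymptotic properties

Let $(X_i,Y_i)$, $1\le i\le n$, be an i.i.d. sample from $(X,Y)\in\mathbb R^q\times(0,\infty)$, where $X$ has density $g$. Fix a point $x$ with $g(x)>0$. Write $\bar F(\cdot\,;x)$ and $Q(\cdot\,;x)$ for the conditional survival and quantile functions of $Y$. The model is
$$H(y):=Q(1-e^{-y};x)=y^{\theta}\ell(y),\qquad y>0,\tag{1}$$
with $\theta>0$ and $\ell$ slowly varying at infinity. The dependence of $\theta$, $\ell$ and similar quantities on $x$ is not shown.

Take non-random bandwidths $h=h_n\to0$ and thresholds $\omega=\omega_n\to\infty$. For $s\ge0$, put
$$T_n^{(s)}(K):=\frac1{nh^q}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big)(\ln Y_i-\ln\omega)_+^s\,\mathbf 1\{Y_i>\omega\},$$
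$$m(\omega,s;z):=\mathbb E\big[(\ln Y-\ln\omega)_+^s\,\mathbf 1\{Y>\omega\}\mid X=z\big].$$
The following assumptions are those of DGGO.

**Assumption $(\mathcal R)$** For some $\rho<0$ and some function $b$ tending to zero at infinity,
$$\ln\frac{\ell(vy)}{\ell(y)}=b(y)(1+o(1))\int_1^vw^{\rho-1}dw\qquad(y\to\infty),$$
with the $o(1)$ uniform in $v\ge1$.

**Assumption $(\mathcal G)$** The density $g$ is Lipschitz.

**Assumption $(\mathcal K)$** The kernels $K_0,K_1,K_2$ are bounded densities, and the union $\Omega$ of their supports lies in the unit ball.

**Assumption $(\mathcal F_T)$** Along the sequences $\omega_n$ and $h_n$,
$$\Phi(\omega,h):=\sup_{s\in[0,T]}\ \sup_{z\in\Omega}\left|\frac{m(\omega,s;x-hz)}{m(\omega,s;x)}-1\right|\to0.$$

The covariate density and the survival function are estimated by
$$\hat g:=\frac1{nh^q}\sum_{i=1}^nK_0\Big(\frac{x-X_i}{h}\Big),\qquad 
\hat{\bar F}(y;x):=\frac1{nh^q\hat g}\sum_{i=1}^nK_0\Big(\frac{x-X_i}{h}\Big)\mathbf 1\{Y_i>y\}.$$
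We abbreviate
$$L:=-\ln\bar F(\omega;x),\qquad\hat L:=-\ln\hat{\bar F}(\omega;x),\qquad k:=nh^q\bar F(\omega;x)g(x).$$
To treat both families at once, set, for $0\le a<c$,
$$\hat\theta_{a,c}:=\hat L\left(\frac{\Gamma(a+1)\,T_n^{(c)}(K_1)}{\Gamma(c+1)\,T_n^{(a)}(K_2)}\right)^{1/(c-a)}.$$
The DGGO estimators are $\hat\theta_n^{(1)}=\hat\theta_{0,t}$ for $t>0$ and $\hat\theta_n^{(2)}=\hat\theta_{t,t+1}$ for $t\ge0$. Under the hypotheses below, they are well defined with probability tending to one.

**Theorem 1** *Let $0\le a<c$. Assume (1), $(\mathcal R)$, $(\mathcal G)$, $(\mathcal K)$, and $(\mathcal F_T)$ for some $T>2c$. If*
$$k\to\infty,\qquad\sqrt k\,b(L)\to\mu\in\mathbb R,\qquad\sqrt k\,\Big(\frac1L+h+\Phi(\omega,h)\Big)\to0,\tag{2}$$
*then*
$$\sqrt k\,(\hat\theta_{a,c}-\theta)\xrightarrow{\mathcal D}N\Big(\mu,\frac{\theta^2\sigma_{a,c}^2}{(c-a)^2}\Big),$$
*where*
$$\sigma_{a,c}^2:=\frac{\Gamma(2c+1)}{\Gamma^2(c+1)}\|K_1\|_2^2+\frac{\Gamma(2a+1)}{\Gamma^2(a+1)}\|K_2\|_2^2-\frac{2\,\Gamma(a+c+1)}{\Gamma(a+1)\Gamma(c+1)}\|K_1K_2\|_1.$$

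For $(a,c)=(0,t)$ the limiting variance is
$$\frac{\theta^2}{t^2\Gamma^2(t+1)}\Big[\Gamma(2t+1)\|K_1\|_2^2+\Gamma^2(t+1)\|K_2\|_2^2-2\Gamma^2(t+1)\|K_1K_2\|_1\Big].$$
For $(a,c)=(t,t+1)$, the identity $\Gamma(s+1)=s\Gamma(s)$ turns it into
$$\frac{\theta^2\,\Gamma(2t+1)}{(t+1)\Gamma^2(t+1)}\Big[2(2t+1)\|K_1\|_2^2+(t+1)\|K_2\|_2^2-2(2t+1)\|K_1K_2\|_1\Big].$$
These are Theorems 1 and 2 of DGGO, whose limiting mean $\lambda\sqrt{g(x)}$ is our $\mu$. Their rate conditions are (2) with $1/L$ replaced by the larger quantity $1/L^{1-\varepsilon}$.

The value of $T$ needs a comment. DGGO write only that $T$ is some positive number. However, the third moment bound in their Lemma 3 applies the assumption at order $3c$, so their proof takes $T\ge3c$. Our requirement $T>2c$ is weaker. A lower bound on $T$ has to be understood in their statement: the example at the end of the appendix meets all their conditions with $T=1/5$, and yet $\hat\theta_{0,1}$ is inconsistent. We make no claim of normality for $T\le2c$.

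## 3 Extreme quantile estimation

Let $\hat Q(p;x):=\inf\{y:\hat{\bar F}(y;x)\le1-p\}$. Given levels $\alpha_n\to0$ and $\beta_n$ with $\tau_n:=\ln\beta_n/\ln\alpha_n\to\tau\in(1,\infty)$, DGGO extrapolate in the manner of Weissman (1978):
$$\hat Q_W(1-\beta_n;x):=\hat Q(1-\alpha_n;x)\,\tau_n^{\hat\theta_{a,c}}.$$
Here $\hat\theta_{a,c}$ is computed at the threshold $\omega=Q(1-\alpha_n;x)$. Put $\omega^\pm:=Q(1-e^{\mp1}\alpha_n;x)$.

**Theorem 2** *Let $\alpha_n$, $\beta_n$ and $\omega$ be as above. Assume the hypotheses of Theorem 1 with $\mu=0$, and that $\Phi(\omega^\pm,h)\to0$. Then*
$$\frac{\sqrt{nh^q\alpha_ng(x)}}{\ln\tau_n}\left(\frac{\hat Q_W(1-\beta_n;x)}{Q(1-\beta_n;x)}-1\right)\xrightarrow{\mathcal D}N\Big(0,\frac{\theta^2\sigma_{a,c}^2}{(c-a)^2}\Big).$$

Theorem 4 of DGGO imposes a rate on $\Phi$ at thresholds of the form $\omega(1+o(1))$, and $\omega^\pm$ are of this form. Their result is therefore contained in Theorem 2. Their proof relies on a central limit theorem for $\hat Q(1-\alpha_n;x)$, their Theorem 3, which we neither use nor reprove.

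## 4 Conclusion

Under $(\mathcal R)$, a rescaled log-excess differs from a standard exponential variable by a bias factor and by a factor that the exponential density absorbs. Together with the smoothness assumptions, this gives a single moment formula, from which the bias, the variance and the Lyapounov condition are all read off. The thresholds here are non-random, as in DGGO, and data-driven choices are not covered.

## Appendix

We first rewrite $(\mathcal R)$. By (1), there is a $y_0$ such that, for $y\ge y_0$ and $v\ge1$,
$$\ln\frac{H(vy)}{H(y)}=\theta\int_1^vf_\eta(w)\,dw,\qquad f_\eta(w):=\frac{1+\eta w^\rho}{w},\qquad|\eta|\le\frac12.\tag{3}$$
The number $\eta=\eta(y,v)$ does not depend on $w$, and equals $b(y)(1+o(1))/\theta$ uniformly in $v$. In particular,
$$\frac\theta2\ln v\le\ln\frac{H(vy)}{H(y)}\le\frac{3\theta}2\ln v,\tag{4}$$
so $H$ is continuous, strictly increasing and unbounded on $[y_0,\infty)$.

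Given $X=x$, the response has the law of $H(E)$ with $E$ standard exponential. As $H$ is nondecreasing on $(0,\infty)$, it follows that
$$\bar F(H(y);x)=e^{-y}\ \text{ for }y\ge y_0,\qquad\text{and hence}\qquad\omega=H(L)\ \text{ for large }n.\tag{5}$$

Write $Z:=(L/\theta)(\ln Y-\ln\omega)_+$ for the rescaled log-excess.

**Lemma 1** *Assume (1), $(\mathcal R)$, $(\mathcal G)$, $(\mathcal K)$ and $(\mathcal F_T)$. Fix $s\in[0,T]$ and a bounded measurable function $J\ge0$ vanishing outside $\Omega$. Then*
$$\frac nk\,\mathbb E\Big[J\Big(\frac{x-X}h\Big)Z^s\mathbf 1\{Y>\omega\}\Big]=\Gamma(s+1)\|J\|_1\Big\{1+\frac{s\,b(L)}\theta+o(|b(L)|)+O\Big(\frac1L+h+\Phi(\omega,h)\Big)\Big\}.$$

**Proof of Lemma 1**

Condition on $X$ and substitute $X=x-hz$. By $(\mathcal G)$ and $(\mathcal F_T)$, the left side equals
$$e^L\Big(\frac L\theta\Big)^s\int_\Omega J(z)\frac{g(x-hz)}{g(x)}\,m(\omega,s;x-hz)\,dz=\|J\|_1\,M\,\{1+O(h+\Phi(\omega,h))\},$$
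where $M:=e^L(L/\theta)^s\,m(\omega,s;x)$. By (5), writing $E=L+u$,
$$M=\int_0^\infty\Big(\frac L\theta\ln\frac{H(L+u)}{H(L)}\Big)^se^{-u}\,du.\tag{6}$$
For $w\ge1$ and $|\eta|\le1/2$,
$$|(\ln f_\eta)'(w)|=\Big|\frac{\eta\rho w^{\rho-1}}{1+\eta w^\rho}-\frac1w\Big|\le|\rho|+1=:C.$$
Thus, on $[1,1+u/L]$, the function $f_\eta$ stays within a factor $e^{Cu/L}$ of $f_\eta(1)=1+\eta$. Taking $y=L$ and $v=1+u/L$ in (3) gives
$$(1+\eta)\,u\,e^{-Cu/L}\ \le\ \frac L\theta\ln\frac{H(L+u)}{H(L)}\ \le\ (1+\eta)\,u\,e^{Cu/L}\qquad\text{for all }u>0.\tag{7}$$
Insert (7) in (6). We have $(1+\eta)^s=1+s\,b(L)/\theta+o(|b(L)|)$ uniformly in $u$. Moreover, once $L>sC$,
$$\int_0^\infty u^se^{-(1\pm sC/L)u}\,du=\frac{\Gamma(s+1)}{(1\pm sC/L)^{s+1}}=\Gamma(s+1)\{1+O(1/L)\}.$$
Both bounds for $M$ are therefore $\Gamma(s+1)\{1+s\,b(L)/\theta+o(|b(L)|)+O(1/L)\}$. $\square$

With $Z_i$ the value of $Z$ at the $i$-th observation, define
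$$\xi_i(s,K):=K\Big(\frac{x-X_i}h\Big)\frac{Z_i^s\,\mathbf 1\{Y_i>\omega\}}{\Gamma(s+1)},\qquad S(s,K):=\frac1k\sum_{i=1}^n\xi_i(s,K).$$
The definitions of the estimators then read
$$\frac{\hat\theta_{a,c}}\theta=\frac{\hat L}L\left(\frac{S(c,K_1)}{S(a,K_2)}\right)^{1/(c-a)},\qquad\frac{\hat{\bar F}(\omega;x)}{\bar F(\omega;x)}=S(0,K_0)\,\frac{g(x)}{\hat g}.\tag{8}$$

**Lemma 2** *Under the assumptions of Lemma 1, suppose that $k\to\infty$. Then $S(s,K_j)\xrightarrow{\mathbb P}1$ for $0\le s\le T/2$ and $j=0,1,2$, and $\hat{\bar F}(\omega;x)/\bar F(\omega;x)\xrightarrow{\mathbb P}1$.*

**Proof of Lemma 2**

By Lemma 1, applied to $(s,K_j)$ and $(2s,K_j^2)$, the mean of $S(s,K_j)$ tends to $1$ and its variance is $O(1/k)$. By $(\mathcal G)$ and $(\mathcal K)$, the mean of $\hat g$ is $g(x)+O(h)$ and its variance is $O(1/(nh^q))=O(1/k)$. Both claims follow from Chebyshev's inequality and (8). $\square$

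**Proof of Theorem 1**

Consider the i.i.d. variables $W_i:=\{\xi_i(c,K_1)-\xi_i(a,K_2)\}/\sqrt k$, and let $r:=\min(3,T/c)\in(2,3]$. Lemma 1 and (2) give
$$n\,\mathbb EW_1\to\nu:=\frac{(c-a)\mu}\theta,\qquad n\,\mathbb EW_1^2\to\sigma_{a,c}^2,\qquad n\,\mathbb E|W_1|^r=O(k^{1-r/2})\to0.$$
The pairs $(s,J)$ used are:

- $(c,K_1)$ and $(a,K_2)$ for the first limit;
- $(2c,K_1^2)$, $(2a,K_2^2)$ and $(a+c,K_1K_2)$ for the second;
- $(rc,K_1^r)$ and $(ra,K_2^r)$ for the third, together with $|A-B|^r\le A^r+B^r$ for $A,B\ge0$.

Since $|e^{\mathrm iw}-1-\mathrm iw+w^2/2|\le\min(w^2,|w|^3)\le|w|^r$ for real $w$, we get, for each real $\zeta$,
$$\big(\mathbb Ee^{\mathrm i\zeta W_1}\big)^n=\Big(1+\frac{\mathrm i\zeta\nu-\zeta^2\sigma_{a,c}^2/2+o(1)}n\Big)^n\to e^{\mathrm i\zeta\nu-\zeta^2\sigma_{a,c}^2/2}.$$
As $S(a,K_2)\xrightarrow{\mathbb P}1$ by Lemma 2, this shows that
$$\sqrt k\left(\frac{S(c,K_1)}{S(a,K_2)}-1\right)=\frac{\sum_{i=1}^nW_i}{S(a,K_2)}\xrightarrow{\mathcal D}N(\nu,\sigma_{a,c}^2).$$
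Lemma 2 also gives $\hat L-L=o_{\mathbb P}(1)$, so $\sqrt k\,(\hat L/L-1)=o_{\mathbb P}(1)$ by (2). The theorem now follows from (8) and the $\delta$-method for the map $w\mapsto w^{1/(c-a)}$ at $w=1$. $\square$

**Proof of Theorem 2**

By (5), for large $n$ we have $L=-\ln\alpha_n$, $\omega^\pm=H(L\pm1)$ and $\bar F(\omega^\pm;x)=e^{\mp1}\alpha_n$. Lemma 2, applied at the thresholds $\omega^\pm$, shows that
$$\hat{\bar F}(\omega^+;x)<\alpha_n<\hat{\bar F}(\omega^-;x)$$
with probability tending to one. On this event $\omega^-\le\hat Q(1-\alpha_n;x)\le\omega^+$, and (4) gives $\ln(\omega^\pm/\omega)=O(1/L)$. Further, by (3),
$$\ln Q(1-\beta_n;x)=\ln H(\tau_nL)=\ln\omega+\theta\ln\tau_n+O(|b(L)|).$$
Therefore
$$\ln\frac{\hat Q_W(1-\beta_n;x)}{Q(1-\beta_n;x)}=(\hat\theta_{a,c}-\theta)\ln\tau_n+O_{\mathbb P}\Big(\frac1L+|b(L)|\Big).$$
The remainder is $o_{\mathbb P}(k^{-1/2})$ by (2) with $\mu=0$. Theorem 1 and the $\delta$-method complete the proof. $\square$

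**Example: $T$ cannot be arbitrary**

This example is not used in the proofs above. Take $q=1$, $x=0$, $g(z)=(1-|z|)_+$, and all kernels uniform on $[-1,1]$. Given $X=z$, draw a standard exponential variable $E$. If $0<|z|<1/e$ and $u<E<u+1$, where $u:=-\ln|z|$, put $Y=2E$ with probability $u^{-3/4}$. In all other cases put $Y=E$. Every conditional survival function equals $e^{-y}$ for large $y$, so (1) and $(\mathcal R)$ hold with $\theta=1$ and $b=0$.

Let $L$ solve $Le^{2L}=n$, and take $\omega=L$ and $h=e^{-L}$, so that $k=L$. For $0<|z|\le h$ we have $u\ge L$. Doubling then affects only observations already above $\omega$, and adds $\ln2$ to their log-excess. Hence, for $s\in[0,1/5]$, $|z|\le h$ and large $n$,
$$0\le m(\omega,s;z)-m(\omega,s;0)\le e^{-L}L^{-3/4},\qquad m(\omega,s;0)\ge e^{-L-1}(2L)^{-1/5},$$
the last bound coming from the event $\{E>L+1\}$. With $T=1/5$ we obtain $\Phi(\omega,h)=O(L^{-11/20})=o(k^{-1/2})$. So (2) holds, even with $1/L^{1-\varepsilon}$ in place of $1/L$ for any $\varepsilon<1/2$.

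The number $D$ of doubled observations with $|X_i|\le h$ is binomial, with mean
$$2n(1-e^{-1})\int_0^h(1-z)\,z\,(-\ln z)^{-3/4}\,dz\ \asymp\ nh^2L^{-3/4}=L^{1/4}.$$
Thus $S(1,K_1)\ge(D\ln2)/2\xrightarrow{\mathbb P}\infty$. On the other hand, Lemma 2 with $s=0$ gives $S(0,K_2)\xrightarrow{\mathbb P}1$ and $\hat L/L\xrightarrow{\mathbb P}1$. By (8), $\hat\theta_{0,1}\xrightarrow{\mathbb P}\infty$.
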